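# The Number of Directional Derivatives Needed to Minimize a Convex Quadratic Function

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A convex quadratic function of $n$ variables with condition number at most $\kappa$, $\kappa\ge2$, is to be minimized. A method is given the initial gradient. It may then evaluate arbitrary linear functionals of the function, exactly, adaptively and at random. It is shown that, counting $n$ for the initial gradient, the number of evaluations needed to reduce the error by a factor $\varepsilon\le1/2$ with probability $2/3$ is of the order $n\min\{n,\sqrt\kappa\log(1/\varepsilon)\}$. Ritter's product version of the BFGS method attains this order.

If $n\ge2$ and $\log(1/\varepsilon)$ exceeds a constant multiple of $n^2/\kappa+\log n$, exactly $n(n+1)/2$ evaluations are needed after the initial gradient. This is the number used by the product version when derivatives known to vanish are skipped.

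For smooth nonquadratic functions and methods which examine the function along lines, the order is $n\sqrt\kappa\log(1/\varepsilon)$ for all $\varepsilon\le1/2$, provided $n\ge6$ and $\kappa$ lies between an absolute constant and $(n/\log n)^2$.

AMS Classification: 90C53, 90C56, 65F10, 68Q17

Key Words: Variable metric methods, directional derivatives, lower bounds, randomized algorithms.

## 1. Introduction.

A variable metric method builds a complete approximation $H$ to the inverse Hessian matrix. Ritter [18], following Brodlie, Gourlay and Greenstadt [3], wrote the BFGS method in terms of a factor $C$ of $H=CC'$. In this form the method never needs the gradient as a vector. It needs only the derivatives along the $n$ columns of $C$, and on a quadratic function it uses of the order of $n^2$ such numbers to find $n$ unknowns. A proposed minimizer can be checked with $n$ numbers. It is therefore natural to ask whether a method which chooses its directional derivatives more cleverly can omit most of them.

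The classical lower bounds do not answer this question, because they count whole gradients. This applies to deterministic methods [11] and to randomized ones [2], [5]. The accelerated derivative-free method of Nesterov and Spokoiny [13] pays an additional factor $n$. Extra factors of the dimension are known to be unavoidable when the function values are noisy [19], and there are lower bounds for recovering a low rank matrix from noisy linear measurements [7].

For exact data, Rabin [16] showed that the exact solution of a general linear system needs of the order of $n^2$ scalar products with its rows. Recently Kerger [8] proved a nearly quadratic bound for deterministic methods which minimize a nonsmooth convex function from its values, almost matching Protasov's method [15]. I know of no earlier sharp bound for approximate minimization of a quadratic function from exact scalar data.

In this paper it is shown that on quadratic functions no choice of linear functionals improves on the product version by more than a constant factor (Theorem 2). At high accuracy not a single evaluation can be saved (Theorem 3). Both results hold for randomized methods and need only $\kappa\ge2$. They are equally statements about solving a positive definite linear system from linear measurements of its matrix. Theorem 4 treats nonquadratic functions.

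Three earlier ideas enter the proofs. Wishart matrices serve as hard instances in [2]. Rademacher and Vempala [17] bound a randomized algorithm by studying each cell of the partition which it induces. Lowering the rank of a semidefinite matrix within an affine subspace is a familiar device [1]. The main new tool is a rank reduction which is injective and whose Jacobian can be bounded in the same way on every affine subspace (Lemma 3).

## 2. Formulation of the problem and notation.

A prime denotes transposition and $\log$ the natural logarithm. The symmetric $(n\times n)$-matrices form a Euclidean space $S^n$, with inner product $\operatorname{tr}(AB)$ and dimension
$$D=n(n+1)/2 .$$
We write $\preceq$ for the semidefinite order and $\lambda_1(A)\le\dots\le\lambda_n(A)$ for the eigenvalues. The symbols $\gamma_1,\gamma_2,\dots$ denote positive absolute constants.

Until Section 6 the function to be minimized is
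$$F(x)=\tfrac12x'Gx-b'x,\qquad \mu I\preceq G\preceq\eta I,\qquad\kappa=\eta/\mu. \tag{2.1}$$
Its minimizer is $z=G^{-1}b$, the starting point is $x_0=0$, and $g_j=\nabla F(x_j)$. A point $x$ is an *$\varepsilon$-solution* if
$$F(x)-F(z)\le\varepsilon\,(F(x_0)-F(z)).$$
With $r=b-Gx$ this is equivalent to
$$r'G^{-1}r\le\varepsilon\,b'G^{-1}b. \tag{2.2}$$
If $\|b\|=1$ and $\varepsilon\le1$, then (2.2) implies $x'Gx\le4b'G^{-1}b\le4/\mu$, and so
$$\|x\|\le2/\mu. \tag{2.3}$$

A *method* is given $\mu,\eta,\varepsilon$ and $b=-g_0$. It makes $N$ *observations*
$$y_i=\operatorname{tr}(L_iG),\qquad L_i\in S^n,\quad i=1,\dots,N,$$
and returns a point $x$. Each $L_i$, and finally $x$, is an arbitrary Borel function of $b$, of the earlier observations and of a random seed. Arithmetic is exact and is not counted.

A function value, a directional derivative or an element of $G$ costs one observation. The whole restriction of $F$ to a line, and hence an exact line search, costs at most three.

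Let $N(n,\kappa,\varepsilon)$ be the least $N$ for which some method returns an $\varepsilon$-solution with probability at least $2/3$ for every function (2.1). Since $F$ can be multiplied by a constant, this number depends on $\mu$ and $\eta$ only through $\kappa$. The total cost, including the initial gradient, is $n+N(n,\kappa,\varepsilon)$.

## 3. The algorithm.

Multiplying $C$ on the right by an orthogonal matrix does not change $H$. Powell [14] used this freedom to make one column parallel to the search direction. With this device Ritter's algorithm takes the following form on a quadratic function.

Cycle $j$ starts with $x_j$, a matrix $C=(c_1,\dots,c_n)$ and the numbers $\alpha_i=c_i'g_j$. Initially $j=0$ and $C=I$. The algorithm stops when all $\alpha_i$ vanish.

**Step 1: The direction.** Transform the columns $c_{j+1},\dots,c_n$ orthogonally so that $\alpha_{j+1}=\alpha>0$ and $\alpha_i=0$ for $i>j+1$. Put $s_j=\alpha c_{j+1}$.

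**Step 2: The step size.** Observe
$$\sigma_j^{-1}=c_{j+1}'Gc_{j+1}=\alpha-c_{j+1}'\nabla F(x_j-c_{j+1})$$
and put $x_{j+1}=x_j-\sigma_js_j$.

**Step 3: The new factor.** For $i>j+1$ observe $\beta_i=c_i'g_{j+1}$ and add $(\beta_i/\alpha)c_{j+1}$ to $c_i$. Then multiply $c_{j+1}$ by $\sqrt{\sigma_j}$. Put $\alpha_i=\beta_i$ for $i>j+1$ and $\alpha_i=0$ otherwise.

**Theorem 1.** *Cycle $j$ uses $n-j$ directional derivatives, the points $x_j$ are those of the BFGS method with exact line searches, and for $0<\varepsilon<1$*
$$N(n,\kappa,\varepsilon)\le\min\Big\{D,\ n\big\lceil\tfrac14\sqrt\kappa\log(4/\varepsilon)\big\rceil\Big\}.$$

*Proof:* We claim that at the start of cycle $j$
$$c_i'g_j=0,\qquad c_i'Gc_l=0\qquad\text{for } i\le j,\ l\ne i. \tag{3.1}$$
Step 1 preserves (3.1). Since $g_{j+1}=g_j-\sigma_j\alpha Gc_{j+1}$, we have $c_i'g_{j+1}=0$ for $i\le j+1$, and $\beta_i=-\sigma_j\alpha\,c_i'Gc_{j+1}$ for $i>j+1$. Thus the line search is exact, and Step 3 establishes (3.1) for $j+1$.

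Put $\beta_i=0$ for $i\le j+1$. Then Step 3 adds $\alpha^{-2}[(\sqrt{\sigma_j}-1)\alpha_i+\beta_i]s_j$ to each $c_i$. This is Ritter's update, which by [18, Theorem 1] is the BFGS update of $CC'$. In particular $C$ remains nonsingular. By (3.1) the algorithm reaches $z$ after at most $n$ cycles and $D$ observations.

The points are also those of the conjugate gradient method [10]. Hence $x_j$ is a $4e^{-4j/\sqrt\kappa}$-solution. ∎

*Remark:* Since $b$ is known, two function values determine $c_i'Gc_l$. Function values alone therefore suffice, at twice the cost.

## 4. The lower bound.

A deterministic method divides $S^n$ into affine subspaces on which its output $x$ is constant. After $n$ more observations the residual $r=b-Gx$ is constant on them too. If $r$ is small, the null vectors of every singular matrix in such a subspace are almost orthogonal to $b$. For a random matrix with $j$ nearly vanishing eigenvalues, the probability of this is exponentially small in $j$.

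We shall therefore move each matrix on which the method succeeds, within its own subspace, to a nearly singular one. Lemma 3 controls the change of volume on each subspace, Lemma 1 allows us to add over the subspaces, and Lemma 2 estimates the resulting integral.

Fix $b$ and the seed of a method, and let $N\le D$. Replace each $L_i$ by its normalized component orthogonal to the earlier ones. If this component vanishes, take instead any unit matrix orthogonal to them, chosen in a Borel way. No information is lost, so we may assume that the $L_i$ are orthonormal. For $y\in\mathbb R^N$ the matrices which produce the observations $y$ form an affine subspace $\mathcal L_y$ of dimension $D-N$. We call it a *leaf*.

**Lemma 1.** *For every Borel function $f\ge0$ on $S^n$,*
$$\int_{S^n}f=\int_{\mathbb R^N}\Big(\int_{\mathcal L_y}f\Big)dy ,$$
*where each space carries its Euclidean volume.*

*Proof:* On a leaf of the first $i-1$ observations, $L_i$ is a fixed unit vector parallel to that leaf. By Fubini's theorem the integral over this leaf is the integral, with respect to $y_i$, of the integrals over its sections $\operatorname{tr}(L_iG)=y_i$. Apply this for $i=1,\dots,N$. ∎

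Let $m=n+1$, and let $P$ be the distribution of $XX'$, where $X$ is an $(n\times m)$-matrix of independent normal elements with mean $0$ and variance $1/m$. Expectation under $P$ is denoted by $\mathbf E$. We use the following standard facts [9, Chapter 3], [4, Theorem II.13].

- The density of $P$ on the positive definite cone is proportional to $\exp(-\frac m2\operatorname{tr}G)$.
- The ordered eigenvalues have a density proportional to $\prod_{l<i}(\lambda_i-\lambda_l)\exp(-\frac m2\sum\lambda_i)$. The eigenvectors are uniformly distributed and independent of them.
- $P(\|G\|>9)\le e^{-m/2}$.

The first fact gives, for $\mu>0$ and every Borel set $\mathcal A$ of positive definite matrices,
$$P(\mathcal A+\mu I)=e^{-D\mu}P(\mathcal A). \tag{4.1}$$
Let $\Pi_j$ be the orthogonal projector onto the eigenvectors belonging to $\lambda_1,\dots,\lambda_j$. Conditions on $\lambda_j$ or $\Pi_j$ are void if $j=0$. From now on $b$ is a fixed unit vector.

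**Lemma 2.** *Let $\mu>0$, $\rho>0$, $0<\omega\le1$ and $0\le j\le n$. Then*

i) $\mathbf E\operatorname{tr}(G+\mu I)^{-1}\le n\sqrt{2/\mu}$ *and* $\mathbf E\,b'(G+\mu I)^{-1}b\le\sqrt{2/\mu}$;

ii) $P(\|\Pi_jb\|\le\rho\mid\lambda_1,\dots,\lambda_n)\le(3\sqrt n\,\rho)^j$;

iii) $\displaystyle\mathbf E\Big[\omega^{-j(j+1)/2}\prod_{i>j}\Big(1+\frac\mu{\lambda_i}\Big)^j\,\mathbf 1\{\lambda_j\le\omega\mu\}\Big]\le e^{2D\mu}.$

*Proof:* i) Put $Y=(XX'+\mu I)^{-1}$. Gaussian integration by parts gives
$$m\,\mathbf E\operatorname{tr}(YG)=\mathbf E\sum_{i,l}\frac{\partial(YX)_{il}}{\partial X_{il}}=\mathbf E\big[m\operatorname{tr}Y-\operatorname{tr}Y\operatorname{tr}(YG)-\operatorname{tr}(Y^2G)\big].$$
Since $YG=I-\mu Y$ and $m=n+1$, the right side equals $\mu\,\mathbf E[(\operatorname{tr}Y)^2+\operatorname{tr}Y^2]$. The left side is at most $mn\le2n^2$. This proves the first inequality, and the second follows by orthogonal invariance.

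ii) Let $j\ge1$ and let $\xi$ be a standard normal vector. Then $\|\Pi_jb\|$ is distributed as $\|(\xi_1,\dots,\xi_j)\|/\|\xi\|$. This quotient is independent of $\|\xi\|$, and $\|\xi\|^2\le2n$ with probability at least $1/2$. So the probability in question is at most twice the probability that $|\xi_i|\le\sqrt{2n}\,\rho$ for all $i\le j$. It is thus at most $2(2\rho\sqrt{n/\pi})^j\le(3\sqrt n\,\rho)^j$.

iii) Substitute $\xi_i=\lambda_i/\omega$ for $i\le j$ and $\xi_i=\lambda_i+2\mu$ for $i>j$. The $\xi_i$ are again positive and ordered. The volume element and the differences among the first $j$ eigenvalues together produce the factor $\omega^{j(j+1)/2}$. For $l\le j<i$,
$$(\lambda_i-\lambda_l)(1+\mu/\lambda_i)\le\lambda_i+\mu\le\xi_i-\xi_l .$$
The remaining differences are unchanged, and $\sum\xi_i\le\sum\lambda_i+2n\mu$. Hence the integrand is at most $e^{mn\mu}$ times the eigenvalue density at $\xi$. ∎

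In the next lemma we use two facts from semialgebraic geometry [6, Chapters 6 and 7]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is continuously differentiable outside a relatively closed set of measure zero.

**Lemma 3.** *Let $\mathcal L\subset S^n$ be an affine subspace of dimension $d$, and let $\Omega=\{G\in\mathcal L\mid0\prec G\prec19I\}$. For $0<t<1$ and $0<\delta<1$ put*
$$a=\frac{19t}{1-t},\qquad h=\frac{1-\delta t}{1-t}.$$
*There are an injective semialgebraic map $\Phi:\Omega\to\mathcal L$ and a semialgebraic function $j:\Omega\to\{0,\dots,n\}$ such that $B=\Phi(G)$ and $j=j(G)$ satisfy*
$$B\succ0,\qquad G\preceq B+aI,\qquad\lambda_j(B)\le\delta a. \tag{4.2}$$
*For almost all $G\in\Omega$ the Jacobian of $\Phi$ is at least $h^d/w_j(B)$, where*
$$w_j(B)=\Big(\frac h\delta\Big)^{j(j+1)/2}\prod_{i>j}\Big(1+\frac{ha}{\lambda_i(B)}\Big)^j. \tag{4.3}$$

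*Proof:* a) *Construction.* For each subspace $V\subset\mathbb R^n$ for which this is possible, choose
$$T_V\in\mathcal L,\qquad0\preceq T_V\preceq\frac{19}{1-t}I,\qquad\ker T_V=V,$$
depending semialgebraically on $V$. For $G\in\Omega$ define a continuous, piecewise linear path by
$$R(0)=G,\qquad\frac{d^+}{d\tau}R(\tau)=-T_{\ker R(\tau)},\qquad0\le\tau\le t. \tag{4.4}$$

The path is well defined and unique. Indeed, as long as it exists, $R(\tau)/(1-\tau)\in\mathcal L$ and $0\preceq R(\tau)\preceq G$. So $R(\tau)/(1-\tau)$ is itself a candidate for $T_{\ker R(\tau)}$, and the latter is defined. Subtracting a multiple of a matrix with the same kernel preserves semidefiniteness and the kernel, up to the first time at which the kernel grows. This can happen at most $n$ times.

Write $R=R(t)$ and $Z=G-R$. Then $Z/t\in\mathcal L$ and $0\prec Z\preceq aI$. Define
$$\Phi(G)=\delta Z+hR,\qquad j(G)=\dim\ker R .$$
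Since $\delta t+h(1-t)=1$, the matrix $B=\Phi(G)$ lies in $\mathcal L$. Moreover $h>1$ and
$$\lambda_i(B)\le h\lambda_i(R)+\delta a, \tag{4.5}$$
and (4.2) follows.

b) *Injectivity.* Put $\tilde R(\delta\tau)=\delta R(\tau)+(h-\delta)R$ for $0\le\tau\le t$. Since $0\preceq R\preceq R(\tau)$, this matrix has the same kernel as $R(\tau)$. Thus $\tilde R$ is the unique path obeying the rule (4.4) which starts at $B$. Hence $B$ determines $\tilde R(\delta t)=hR$, and therefore $Z$ and $G$.

c) *Invariant subspaces.* Let $\{0\}=V_0\subset V_1\subset\dots\subset V_p=\ker R$ be the successive kernels, reached at the times $0=\tau_0<\dots<\tau_p\le t$. Put $j_l=\dim V_l$ and $R_l=R(\tau_l)$. Outside a closed set of measure zero, $p$ and the $j_l$ are locally constant and all these objects are continuously differentiable in $G$. Fix such a $G$.

Let $W$ be the linear space parallel to $\mathcal L$, and let $\mathcal D:W\to W$ be the derivative of $G\mapsto R$. Put
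$$W_l=\{E\in W\mid EV_l=0\},\qquad W=W_0\supset W_1\supset\dots\supset W_p .$$
If $E\in W_l$ and $\xi$ is small, then $\pm\xi E\preceq\frac12R_l\preceq\frac12R(\tau)$ for $\tau\le\tau_l$. So $R(\tau)+\xi E$ is semidefinite with the same kernel as $R(\tau)$. Up to time $\tau_l$ it is therefore the path of $G+\xi E$. The final matrix of that path still vanishes on $V_l$, and hence $\mathcal DW_l\subset W_l$. For $l=p$ the same argument applies up to time $t$, with $R$ in place of $R_l$. Thus $\mathcal D$ is the identity on $W_p$.

d) *The quotients.* Let $1\le l\le p$ and $E\in W_{l-1}$, and denote derivatives in the direction $E$ by a dot. By c), $\dot R_l=E-\dot\tau_lT$, where $T=T_{V_{l-1}}$. Let the $j_l-j_{l-1}$ columns of $U$ be a basis of $V_l\cap V_{l-1}^\perp$ which varies differentiably. Differentiation of $R_lU=0$ and $RU=0$ gives
$$(E-\dot\tau_lT)U=-R_l\dot U,\qquad(\mathcal DE)U=-R\dot U. \tag{4.6}$$
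Multiplying by $U'$ we find $U'EU=\dot\tau_l\,U'TU$ and $U'(\mathcal DE)U=0$. Since $U'TU\succ0$, the space
$$W_{l-1}^0=\{E\in W_{l-1}\mid U'EU=0\}=\{E\in W_{l-1}\mid\dot\tau_l=0\}$$
has codimension at most one in $W_{l-1}$. It contains $W_l$ and $\mathcal DW_{l-1}$. So the quotient $W_{l-1}/W^0_{l-1}$ contributes at most one eigenvalue of $\mathcal D$, which is zero.

The map $E\mapsto EU$ embeds $W_{l-1}^0/W_l$ in the space of matrices with columns in $V_l^\perp$. Let $R_l^+$ be the pseudoinverse of $R_l$. Since $\ker R_l\subset\ker R$, we have $R=RR_l^+R_l$. For $E\in W^0_{l-1}$, (4.6) therefore gives
$$(\mathcal DE)U=RR_l^+(EU).$$
Thus the eigenvalues of $\mathcal D$ on $W_{l-1}^0/W_l$, counted with multiplicity, are among $j_l-j_{l-1}$ copies of the eigenvalues of $RR_l^+$ on $V_l^\perp$. Denote the latter, in increasing order, by $\nu_i$, $j_l<i\le n$. From $R\preceq R_l\preceq R+aI$ and the minimax principle,
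$$\frac{\lambda_i(R)}{\lambda_i(R)+a}\le\nu_i\le1. \tag{4.7}$$

e) *The Jacobian.* With $\theta=\delta/h$, the derivative of $\Phi$ is $h[\theta I+(1-\theta)\mathcal D]$. Its determinant is $h^d$ times the product of the factors $\theta+(1-\theta)\nu$ over the eigenvalues $\nu$ of $\mathcal D$. All these factors lie in $[\theta,1]$. We therefore obtain a lower bound by including every possible eigenvalue listed in d).

For the zero eigenvalues of the first quotients, and for the $\nu_i$ with $i\le j$, we use the bound $\theta$. Their number is at most
$$\sum_{l=1}^p\big[1+(j_l-j_{l-1})(j-j_l)\big]\le j(j+1)/2 .$$
Each index $i>j$ occurs at most $\sum_l(j_l-j_{l-1})=j$ times. By (4.7) and (4.5) its factor is at least
$$\frac{\lambda_i(R)+\theta a}{\lambda_i(R)+a}\ge\Big(1+\frac{ha}{\lambda_i(B)}\Big)^{-1}.$$
This proves the lemma. ∎

For $\kappa\ge2$ we now fix the scale of $F$ by
$$\mu=\max\Big\{\frac9{\kappa-1},\frac1{n^2}\Big\},\qquad\eta=\kappa\mu,\qquad k=n\sqrt\mu. \tag{4.8}$$
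Then $\mu\le9$, $9+\mu\le\eta$, $D\mu\le k^2$ and $1\le k\le1+5n/\sqrt\kappa$. Let $\mathcal G$ be the set of all $G$ with
$$\mu I\prec G\preceq(9+\mu)I,\qquad\operatorname{tr}G^{-1}\le\frac{30n}{\sqrt\mu},\qquad b'G^{-1}b\le\frac{30}{\sqrt\mu}.$$
For $n\ge6$, (4.1), Lemma 2 i) and Markov's inequality give
$$P(\mathcal G)\ge\big(1-e^{-7/2}-2\sqrt2/30\big)e^{-D\mu}\ge0.8\,e^{-k^2}. \tag{4.9}$$
Let $P_*$ be $P$ conditioned on $\mathcal G$.

**Lemma 4.** *There is $\gamma_1\ge1$ with the following property. If $n\ge6$, $\kappa\ge2$ and $\varepsilon_*=e^{-\gamma_1k}$, then a deterministic method with at most $n^2/8$ observations returns an $\varepsilon_*$-solution with $P_*$-probability at most $1/8$.*

*Proof:* Let $\mathcal A\subset\mathcal G$ be the set on which the output $x$ is an $\varepsilon_*$-solution. Let the method also observe $Gx$ and $\operatorname{tr}G$. Its leaves then have dimension
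$$d\ge D-n^2/8-n-1\ge n^2/4 .$$
On each leaf $x$ and $r=b-Gx$ are constant. So is the density of $P$, within the positive definite cone.

We apply Lemma 3 to every leaf, with $1-t=e^{-25\mu}$. Since $\mu\le9$, there is an absolute constant $\Gamma\ge1$ such that, for all $\delta$,
$$\mu\le a\le ha\le\Gamma\mu .$$
Put $\rho=8\sqrt{\Gamma\varepsilon_*k/n}$ and $\omega=\delta a/\mu$. Choose $\delta$ so small that
$$h\ge e^{24\mu},\qquad\omega\le1,\qquad\sqrt{60\,\Gamma\varepsilon_*k/n}+2\omega\le\rho .$$

Let $G\in\mathcal A$, $B=\Phi(G)$ and $j=j(G)$. In what follows $\lambda_i$ and $\Pi_j$ refer to $B$. By (4.2),
$$\lambda_j\le\omega\mu,\qquad\sum_i\frac\mu{\lambda_i+\mu}\le\Gamma\mu\operatorname{tr}(B+aI)^{-1}\le\Gamma\mu\operatorname{tr}G^{-1}\le30\,\Gamma k. \tag{4.10}$$
Also $\|\Pi_jG\Pi_j\|\le2a$, so that by (2.2)
$$\|\Pi_jr\|^2\le2a\,r'G^{-1}r\le60\,\Gamma\varepsilon_*k/n .$$
Since $B$ lies on the same leaf as $G$, we have $b=r+Bx$. By (2.3), $\|\Pi_jBx\|\le2\omega$. Hence
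$$\|\Pi_jb\|\le\rho. \tag{4.11}$$

Let $\mathcal B_j$ be the set of all $B\succ0$ satisfying (4.10) and (4.11). Since $\Phi$ is injective, a change of variables gives on every leaf $\mathcal L$
$$\operatorname{vol}(\mathcal A\cap\mathcal L)\le h^{-d}\sum_{j=0}^n\int_{\mathcal B_j\cap\mathcal L}w_j .$$
The map $\Phi$ no longer appears here, so its dependence on the leaf is irrelevant. We multiply by the density of $P$ and use Lemma 1. Since $h^d\ge e^{6k^2}$, the result is
$$P(\mathcal A)\le e^{-6k^2}\sum_{j=0}^n\mathbf E\big[w_j\mathbf 1_{\mathcal B_j}\big]. \tag{4.12}$$

On $\mathcal B_j$, (4.10) implies $j\le60\,\Gamma k$ and
$$\prod_{i>j}\frac{\lambda_i+ha}{\lambda_i+\mu}\le\exp\Big(\sum_i\frac{\Gamma\mu}{\lambda_i+\mu}\Big)\le e^{30\Gamma^2k}.$$
Furthermore $h/\delta\le\Gamma/\omega$. With $\gamma_2=30\Gamma^2+60\Gamma\log\Gamma$ it follows that on $\mathcal B_j$
$$w_j\le e^{\gamma_2kj}\,\omega^{-j(j+1)/2}\prod_{i>j}(1+\mu/\lambda_i)^j .$$
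Parts ii) and iii) of Lemma 2 now give
$$\mathbf E\big[w_j\mathbf 1_{\mathcal B_j}\big]\le e^{2k^2}\Big(24\sqrt{\Gamma\varepsilon_*k}\;e^{\gamma_2k}\Big)^j .$$
Choose $\gamma_1$ so large that the expression in parentheses is at most $1/2$ for all $k\ge1$. Then $P(\mathcal A)\le2e^{-4k^2}$ by (4.12). By (4.9), $P_*(\mathcal A)\le2.5\,e^{-3}<1/8$. ∎

Lemma 4 concerns a single accuracy. All other accuracies follow from it, because a method can be restarted.

**Theorem 2.** *For all $n\ge1$, $\kappa\ge2$ and $0<\varepsilon\le1/2$,*
$$\gamma_3\,n\min\{n,\sqrt\kappa\log(1/\varepsilon)\}\le n+N(n,\kappa,\varepsilon)\le\gamma_4\,n\min\{n,\sqrt\kappa\log(1/\varepsilon)\}.$$

*Proof:* The upper bound follows from Theorem 1. The lower bound is trivial for $n\le5$, so let $n\ge6$. By averaging over the seed, Lemma 4 gives $N(n,\kappa,\varepsilon_*)>n^2/8$.

Take a method with $N=N(n,\kappa,\varepsilon)$ observations and put $J=\lceil\gamma_1k/\log(1/\varepsilon)\rceil$. Run the method $3J$ times with independent seeds, each time from the best point found so far. After each run, $n$ observations give the gradient and the function value at its output.

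The number of successful runs stochastically dominates a binomial variable with parameters $3J$ and $2/3$. By Chebyshev's inequality it is less than $J$ with probability at most $2J/(3(J+1)^2)\le1/6$. Since $\varepsilon^J\le\varepsilon_*$, we conclude that
$$3J(N+n)>n^2/8 .$$
Finally, $J$ is at most a constant multiple of $\max\{1,\,n/(\sqrt\kappa\log(1/\varepsilon))\}$. ∎

The case in which no lower bound for $G$ is known is an immediate consequence.

**Corollary.** *Let $0<\varepsilon\le1/8$. Consider methods which are given $\eta$ and $b$ and which, for every $G$ with $0\prec G\preceq\eta I$, achieve $F(x)-F(z)\le\varepsilon\eta\|x_0-z\|^2$ with probability at least $2/3$. Their least total cost is of the order $n\min\{n,\varepsilon^{-1/2}\}$.*

*Proof:* If $G\succeq4\varepsilon\eta I$, such a point is a $\frac12$-solution. So Theorem 2 applies with $\kappa=1/(4\varepsilon)$. The algorithm of Section 3 attains the bound, by the conjugate gradient estimate $F(x_j)-F(z)\le\eta\|x_0-z\|^2/(2(2j+1)^2)$; see [11]. ∎

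## 5. The exact number of observations.

If a method saves even one of the $D$ observations, its leaves contain lines. A line which meets the positive definite cone also meets its boundary. At high accuracy the one null vector found there already leads to a contradiction.

**Theorem 3.** *There is $\gamma_5$ such that*
$$N(n,\kappa,\varepsilon)=n(n+1)/2$$
*whenever $n\ge2$, $\kappa\ge2$ and $\log(1/\varepsilon)\ge\gamma_5(n^2/\kappa+\log n)$.*

*Proof:* By Theorem 1 it suffices to exclude methods with $D-1$ observations. Suppose that such a method exists. Use the scale (4.8) and put $\alpha=\frac14e^{-k^2}$.

Let $\mathcal A$ be the set of all $G$ with $\mu I\prec G\preceq(9+\mu)I$ on which the method succeeds. By (4.1) we can fix the seed so that
$$P(\mathcal A)\ge\tfrac23(1-e^{-3/2})e^{-k^2}\ge2\alpha .$$
On $\mathcal A$ we have $\|G\|\le18$ and $\|x\|\le2/\mu$. By (2.2) also $\|r\|\le\rho$, where $\rho=5n\sqrt\varepsilon$.

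The leaves are lines. By Lemma 1 the conditional density on a leaf is proportional to the density of $P$. Call a leaf *good* if the conditional probability of $\mathcal A$ is at least $\alpha$. The good leaves have total probability at least $\alpha$.

Let $E$ be a direction of a good leaf, with $\operatorname{tr}E\ge0$. Then $-E$ is not positive semidefinite. So the positive definite part of the leaf has the form
$$G(s)=G^0+sE,\qquad0<s<\bar s\le\infty,$$
with $G^0$ singular. The conditional density is nonincreasing in $s$. Let $s_1$ and $s_2$ be the infimum and the supremum of the $s$ with $G(s)\in\mathcal A$. By the monotonicity of the density, $\alpha\le(s_2-s_1)/s_2$.

The residual $b-G(s)x$ is affine in $s$ and has norm at most $\rho$ at $s_1$ and $s_2$. Its norm is therefore at most $3\rho/\alpha$ on $[0,s_2]$. A null vector of $G^0$ shows that $\lambda_1(G(s))\le18s/s_2$. For $0<\delta<1$ the interval $(0,\delta s_2/18)$ has conditional probability at least $\alpha\delta/18$, and on this interval
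$$\lambda_1\le\delta,\qquad\|\Pi_1b\|\le3\rho/\alpha+2\delta/\mu .$$

On the other hand, $P(\lambda_1\le\delta)\le D\delta$ by (4.1). Together with Lemma 2 ii) this gives
$$\frac{\alpha^2\delta}{18}\le D\delta\cdot3\sqrt n\,\Big(\frac{3\rho}\alpha+\frac{2\delta}\mu\Big).$$
Divide by $\delta$ and let $\delta\to0$. Then $\alpha^3\le810\,n^{7/2}\sqrt\varepsilon$. Since $k^2\le1+18n^2/\kappa$, this contradicts the assumption on $\varepsilon$ if $\gamma_5$ is large enough. ∎

In particular, let $\kappa\ge n^2$ and $\varepsilon\le n^{-3\gamma_5}$. Then an approximate minimizer costs exactly as many observations as the entire Hessian matrix, and the algorithm of Section 3 is exactly optimal.

## 6. Nonquadratic functions.

For quadratic functions the cost cannot exceed $D$. We now remove this ceiling by hiding a new quadratic function near the minimizer of the previous one.

Let $\mathcal F(\kappa)$ be the class of infinitely differentiable functions which are quadratic outside a bounded set and satisfy $\mu I\preceq\nabla^2F(x)\preceq\kappa\mu I$ for all $x$, with a given $\mu>0$. Every such function satisfies the assumptions of [18]. No common Lipschitz constant for the Hessian matrices is imposed.

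A *line method* is given $F(x_0)$ and $g_0$. At each step it chooses a line and receives the whole restriction of $F$ to that line. As before, its choices are Borel functions of the earlier answers and of a seed. One line thus pays for a function value, a directional derivative or an exact line search.

**Lemma 5.** *There is an absolute constant $K\ge1$ with the following property. Let $q$ and $\tilde q$ be quadratic functions with Hessian matrices between $\mu I$ and $\kappa\mu I$. Let $z$ minimize $q$, and suppose that $\tilde q(z)=q(z)$ and $\|\nabla\tilde q(z)\|\le\mu\rho$. There are smooth functions $\chi$ and $\psi$, depending only on $z,\rho,\mu,\kappa$, such that $p=\chi(\tilde q-q)+\psi$ satisfies*

i) *$p(x)=0$ for $\|x-z\|\ge20K\kappa\rho$;*

ii) *$q+p-\tilde q$ is constant for $\|x-z\|\le2\rho$;*

iii) $\frac12\mu I\preceq\nabla^2(q+p)\preceq4K\kappa\mu I$ *everywhere.*

*Proof:* By translation and scaling assume $z=0$, $\rho=1$ and $\kappa\mu=1$. Let $\chi$ be a fixed smooth function of $\|x\|$ which equals $1$ for $\|x\|\le4$ and $0$ for $\|x\|\ge5$. The Hessian matrix of $\chi(\tilde q-q)$ has norm at most an absolute constant $K\ge1$.

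Choose a smooth $\phi\ge0$ which vanishes on $[0,2]$ and on $[20K\kappa,\infty)$, equals $Ks$ for $4\le s\le5$, and satisfies $-1/(2\kappa)\le d\phi/ds\le3K$. Put
$$\psi(x)=-\int_{\|x\|}^\infty\phi(s)\,ds .$$
Then i) and ii) are clear.

The eigenvalues of $\nabla^2\psi$ are $d\phi/ds$ and $\phi(s)/s$ at $s=\|x\|$. They lie in $[-1/(2\kappa),3K]$. For $4\le\|x\|\le5$ they equal $K$, so that $0\preceq\nabla^2p\preceq2KI$ there. Elsewhere $q+p$ equals $\tilde q+\psi$ or $q+\psi$. This proves iii). ∎

**Theorem 4.** *Let $n\ge6$, $\kappa\ge16K$ and $0<\varepsilon\le1/2$. Suppose that a line method with $N$ lines returns an $\varepsilon$-solution with probability at least $2/3$ for every $F\in\mathcal F(\kappa)$. Then*
$$n+N\ge\gamma_6\,n\min\Big\{\sqrt\kappa,\frac n{\log n}\Big\}\log(1/\varepsilon).$$

*Proof:* Put $\bar\kappa=\min\{\kappa/(8K),(n/\log n)^2\}\ge2$. Let $\mu$, $P_*$ and $\varepsilon_*$ be defined as in Section 4 for $\bar\kappa$. Set
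$$A=20K\bar\kappa,\qquad\zeta=\frac{\sqrt{\varepsilon_*}}{A\bar\kappa},\qquad J=\Big\lfloor\frac{\log(1/\varepsilon)}{2\log(1/\zeta)}\Big\rfloor,\qquad M=\lfloor n^2/24\rfloor .$$
Since $n/\sqrt{\bar\kappa}\ge\log n$, we have $\log(1/\zeta)\le\gamma_7n/\sqrt{\bar\kappa}$.

If $J=0$, then $\sqrt{\bar\kappa}\log(1/\varepsilon)\le2\gamma_7n$. The assertion then follows from Theorem 2, because a line costs three observations. For $J\ge1$ it suffices to prove that $N+1>JM/2$. Suppose that this is false, and fix the seed.

Let $G_0,\dots,G_{J-1}$ be independent with distribution $P_*$, and put $z_0=x_0$. Let $q_i$ be the quadratic function with Hessian matrix $G_i$ and gradient $-\mu\zeta^ib$ at $z_i$. Normalize it by $q_0(z_0)=0$ and $q_i(z_i)=q_{i-1}(z_i)$, and let $z_{i+1}$ be its minimizer. Then $\|z_{i+1}-z_i\|\le\zeta^i$.

For $1\le i\le J$ let $O_i$ be the closed ball with centre $z_i$ and radius $A\zeta^i$. Since $A\zeta\le1$, the ball $O_{i+1}$ lies within distance $2\zeta^i$ of $z_i$. Since $(A\zeta\bar\kappa)^2=\varepsilon_*$, each of its points is an $\varepsilon_*$-solution for $q_i$ with starting point $z_i$. In particular $x_0\notin O_1$.

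Let $p_i$ be given by Lemma 5 for $q_{i-1}$, $q_i$ and $\rho=\zeta^i$. Put
$$F_i=q_0+p_1+\dots+p_i,\qquad F=F_{J-1}.$$
By induction, $F_i-q_i$ is constant within distance $2\zeta^i$ of $z_i$. Hence $F$ belongs to $\mathcal F(\kappa)$, with lower bound $\mu/2$. Its minimizer is $z_J$, and $F=F_i$ outside $O_{i+1}$.

We have $F(x_0)-F(z_J)\le\|g_0\|^2/\mu=\mu$. Outside $O_J$,
$$F(x)-F(z_J)\ge\tfrac14\mu A^2\zeta^{2J}>\mu\varepsilon .$$
Thus every $\varepsilon$-solution lies in $O_J$.

Add a last line through the output. Put $\tau_0=1$, and let $\tau_i$ be the number of the first line which meets $O_i$, or $\infty$ if there is none. Call level $i$, $0\le i<J$, *short* if $\tau_i$ is finite and $\tau_{i+1}<\tau_i+M$.

Condition on $G_0,\dots,G_{i-1}$. This fixes $\tau_i$ and the run up to the choice of line $\tau_i$. If $\tau_i$ is finite, continue the run on $F_i$ for at most $M$ lines, beginning with this one. Return the point on these lines at which $q_i$ is least. By the form of $p_i$, the restriction of $F_i$ to a line is determined by that of $q_i$. So this procedure uses at most $3M\le n^2/8$ observations of $G_i$.

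The runs on $F_i$ and on $F$ choose the same lines, up to and including the first one which meets $O_{i+1}$. Hence the procedure returns an $\varepsilon_*$-solution for $q_i$ whenever level $i$ is short. By Lemma 4 each level is short with probability at most $1/8$.

If the method succeeds, then $\tau_J\le N+1\le JM/2$, and at least $J/2$ levels are short. By Markov's inequality this has probability at most $1/4$. Averaging over the seed gives a contradiction. ∎

Nesterov's accelerated method [12], with $n$ directional derivatives for each gradient, needs $O(n\sqrt\kappa\log(1/\varepsilon))$ lines. Theorem 4 is therefore sharp for all $\varepsilon\le1/2$ if $16K\le\kappa\le(n/\log n)^2$.

For larger $\kappa$ the method of centres of gravity [11] needs $O(n^2\log(\kappa/\varepsilon))$ lines. If $\varepsilon\le1/\kappa$ this is within a factor $O(\log n)$ of Theorem 4. The exact order in that range is not determined here.
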